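# Unforgeable Watermarks for Language Models with an Optimal Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Shahabi, and Song constructed undetectable watermarks that are robust to substitutions, unforgeable, and recoverable. Their guarantees leave a gap. A copy of $\ell$ bits is accepted, but acceptance vouches for only $\ell-n$ bits, where the block size $n$ is polynomial in the security parameter $\lambda$. They leave open whether this gap can be narrowed.

We narrow it and prove a matching lower bound. Suppose that every $w$ consecutive output bits of the model have min-entropy $\Omega(w)$. Our watermark authenticates and recovers all but $O(t+w+\kappa)$ bits of any long enough excerpt, even after substitutions at a small constant rate with bursts of $t$ further substitutions. Here $\kappa$ is the length of a signature, or any $\omega(\log\lambda)$ with secret keys. The excerpt may start anywhere, and one embedding serves all $t$ up to a constant fraction of $\ell$. Conversely, every scheme that treats the model as a black box has gap $\Omega(t+w)$ and $\omega(\log\lambda)$.

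## 1 Introduction

A watermark that is used to attribute text must resist both removal and forgery. Lin, Shahabi, and Song [LSS26] formalized the combination. *Robustness* says that text close to a model response is accepted. *Unforgeability* says that accepted text is close to a model response. *Recoverability* asks the verifier to reconstruct what the model wrote. The watermark must also be *undetectable* [CGZ24]: without the keys, its outputs look like ordinary samples.

**The gap.** One would like robustness and unforgeability to be converses. In the main theorem of [LSS26] (Theorems 6.1 and 6.2) they are not. Responses are divided into blocks of $n$ bits, and each block hides a robust signature of its predecessor. A copy of $r$ aligned blocks, each lightly modified, is accepted. Acceptance certifies only $r-1$ of those blocks, and only they are recovered. The authors point out this gap and suggest that better embeddings might narrow it [LSS26, Remark 1.6 and Section 2.2].

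The gap is text on which the verifier relies but for which it cannot vouch. In their secret key instantiation it is a whole pseudorandom codeword, with $n\ge\lambda$, and it is lost even from a verbatim copy. We ask how small it can be.

### 1.1 Our results

Call $Q$ a *$(w,\alpha)$-model* if, after any context, its next $w$ bits have min-entropy at least $\alpha w$. Say that $\zeta$ is *$\Phi_{\delta,t}$-close* to a response if it differs from some substring of that response in at most $\delta|I|+t$ places in every interval $I$. This predicate covers:

- any $t$ substitutions, wherever they fall;
- independent substitutions at rate $\delta/2$, with overwhelming probability, if $t=\omega(\log\lambda)$;
- the every-block-close predicate of [LSS26] with rate $\delta$ and block size $n$, if $t\ge2\delta n$.

A scheme has *gap $g$* if it accepts every close copy of $\ell$ bits and accepts only texts containing a close copy of $\ell-g$ bits.

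**Theorem 1.1** (Informal version of Theorem 6.1 and Corollary 6.4). *Fix $\alpha\in(0,1)$. Let $\kappa$ be a signature length, or any $\omega(\log\lambda)$ in the secret key case. Under each row below, and for every large enough polynomial $\ell$, there is an undetectable watermark for $(w,\alpha)$-models with gap*
$$g=O(t+w+\kappa)$$
*for $\Phi_{\delta,t}$, simultaneously for all $\delta\le\delta^*$ and $t\le\delta^*\ell$. From a close copy of any excerpt of at least $\ell$ bits, the verifier recovers all but $g$ bits of the excerpt.*

| Assumption | Verification key | Entropy rate | $\delta^*$ |
|---|---|---|---|
| One-way functions | secret or public | any $\alpha$ | $\Omega(1/(w+\kappa))$ |
| Also ideal pseudorandom codes | secret | $\alpha>1/2$, or any $\alpha$ if $w=O(1)$ | $\Omega(1)$ |
| Also the permuted codes conjecture | secret or public | any $\alpha$ | $\Omega(1)$ |

The second row uses the assumption of [LSS26, Corollary 6.6]. If $w$ and $t$ are at most $\log^2\lambda$, it reduces the gap from $n\ge\lambda$ to $O(\log^2\lambda)$, still at a constant error rate. Their public key instantiation (Corollary 6.7) needs a random oracle, a subconstant error rate, and an intact prefix in every block, and its gap exceeds the product $w\kappa$. Our first row removes the oracle and the prefix condition, and replaces the product by a sum. Our third row also has constant error rate.

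Each term in the gap is needed. A scheme is *black-box* if only its embedding algorithm uses the model, and does so through oracle queries. Our schemes and the instantiations in [LSS26] are black-box.

**Theorem 1.2** (Informal version of Theorem 7.1). *For every $\alpha<1$, all small enough $\delta$, and all $w$ above a constant, a black-box scheme for $(w,\alpha)$-models has gap $\Omega(t+w)$ and $\omega(\log\lambda)$ for $\Phi_{\delta,t}$.*

Our secret key gap is therefore optimal up to a constant factor. With public keys, it is optimal up to a constant factor and an additive $O(\kappa)$. We also show that gap zero is impossible for the every-block-close Hamming predicate (Corollary 7.2). That predicate counts only whole blocks, so reducing the gap below one block requires a finer predicate such as ours.

### 1.2 Related work

**Unforgeable watermarks.** The closest work is [LSS26]. We take from it the security definitions and the idea of hiding an authenticated sketch of earlier text in later text. Ordinary signatures were embedded earlier in [FGJ+25, CG24]. Song and Shahabi [SS25] propose that a verifier should agree exactly with an ideal attribution rule. Theorem 1.2 rules this out for black-box schemes when the rule is $\Phi_{\delta,t}$-closeness at a fixed length. Recent practical schemes detect or localize tampering [FZZ+26, DSX+26].

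**Pseudorandom codes and steganography.** Christ and Gunn [CG24] introduced pseudorandom codes (PRCs) and the bitwise sampler used below. We use the ideal PRCs of [AAC+25] and the permuted codes of [CGG+25]. Embedding code symbols in hashes of tokens follows [GM24, MMP26]. Seeding a pseudorandom function with sampled text follows [CGZ24, FGJ+25].

**Coding for streams.** Using signatures to prune the output of a list decoder is due to [MPSW10, LTT10]. Franklin, Gelles, Ostrovsky, and Schulman [FGOS13] combine authentication with tree codes to recover a prefix of a noisy stream. Their receiver sees the stream from its beginning, and their sender is free to choose what it transmits. Our parity checks are a random, approximate version of the complete-MDP convolutional codes of [TRS12], which support forward, backward, and restarted erasure decoding.

## 2 Technical Overview

### 2.1 Narrowing the gap

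A block in [LSS26] must be decodable with no side information, must be long enough to absorb the worst burst, and is the unit that gets signed. The first two requirements make it long, and the third turns its length into the gap. We meet the three requirements separately.

A response is divided into *frames* of $O(w+\kappa)$ bits. Half of each frame belongs to a slow *beacon*, which transmits a nonce and a position over many frames. Decoding the beacon once, anywhere in the excerpt, reveals a pseudorandom pad for every frame. With this pad, the other half of a frame can carry a message in an ordinary list-decodable code. The message contains a signature and a sketch of the preceding frame.

Signatures turn badly damaged frames into erasures. To fill them in, each message also contains a signed random parity check of the preceding $\Theta(\ell)$ bits. The main difficulty is that checks near the start of an excerpt involve text the verifier has never seen. We first recover the middle of the excerpt and then work outward. Decoding stops within $O(t+w+\kappa)$ bits of either end, although the checks were chosen without knowing $t$.

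### 2.2 Why a gap remains

A verifier with a small gap measures distance to the response. One flips known bits until it rejects, much as in [LSS26, Proposition 5.5]. It can therefore identify the correct ending of a response, among polynomially many guesses, from the beginning alone. We choose a model whose ending encodes a random hash of its beginning. The embedder must then find an input on which this hash agrees with a function fixed in advance. Polynomially many queries do not suffice, by the correlation intractability of random functions [CGH04].

### 2.3 Discussion

We treat substitutions, the case instantiated in [LSS26]; their framework also allows abstract predicates. The gap is small only when entropy is available in short windows, and Theorem 1.2 shows that this is unavoidable. The lower bound does not cover verifiers that run the model. We have not optimized constants.

Our samplers override the model when a sample lies too far from its target. Against anyone without the keys, this happens with negligible probability. A prompt built from a public verification key might trigger it. Robustness and unforgeability hold for such prompts too, while undetectability, here as in [LSS26], is promised only against parties without the keys.

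## 3 Watermarking definitions

**Notation.** Logarithms are binary, $H_2$ is the binary entropy function, and $u\preceq y$ means that $u$ is a contiguous substring of $y$. Lengths are polynomially bounded in $\lambda$. Adversaries and models are non-uniform polynomial-time algorithms.

**Language models.** A model $Q$ maps a context $\pi\in\{0,1\}^*$ to the probability that the next bit is 1. Let $Q_L(\pi)$ be the distribution of the next $L$ bits. A $(w,\alpha)$-model satisfies $H_\infty(Q_w(\pi))\ge\alpha w$ for all $\pi$. It follows that $H_\infty(Q_L(\pi))\ge\alpha L$ whenever $w$ divides $L$.

**Predicates.** For strings of equal length, write $u\approx_{\delta,t}v$ if they differ in at most $\delta|I|+t$ positions of every interval $I$. This relation passes to corresponding substrings. Set $\Phi_{\delta,t}(\zeta,y)=1$ exactly when $\zeta\approx_{\delta,t}u$ for some $u\preceq y$.

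**Schemes.** The algorithm $\mathsf{Gen}$ outputs keys $(\mathsf{vk},\mathsf{sk})$, and $\mathsf{Wat}(\mathsf{sk},x,1^L)$ answers a prompt $x$ with $L$ bits. On input $(\mathsf{vk},\zeta)$, $\mathsf{Ver}$ outputs a bit and $\mathsf{Rec}$ outputs a list of strings. The scheme is *undetectable* if, without the keys, oracle access to $\mathsf{Wat}$ is indistinguishable from oracle access to $Q_L(x)$.

**Definition 3.1** ([LSS26, Definitions 3.4–3.7]). An adversary queries $\mathsf{Wat}$ and outputs $\zeta$. It receives $\mathsf{vk}$ in the public key setting, and oracles for $\mathsf{Ver}$ and $\mathsf{Rec}$ in the secret key setting. Each condition below must hold except with negligible probability, with $y$ ranging over the responses it received.

- *$(\Phi,\ell)$-robustness.* If $\Phi(\zeta^*,y)=1$ for some $y$ and some $\ell$-bit $\zeta^*\preceq\zeta$, then $\mathsf{Ver}$ accepts $\zeta$.
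- *$(\Phi,\ell)$-unforgeability.* The converse implication holds.
- *$(\Phi,\ell,g)$-robust recovery.* Whenever $\zeta^*\preceq\zeta$, $|\zeta^*|\ge\ell$, and $\Phi(\zeta^*,y)=1$, the recovered list contains a substring of $y$ of length $|\zeta^*|-g$.
- *$(\Phi,\ell)$-unforgeable recovery.* Every recovered $\xi$ has length at least $\ell$, and there are $y$ and $\zeta^*\preceq\zeta$ with $\xi\preceq y$, $|\zeta^*|=|\xi|$, and $\Phi(\zeta^*,y)=1$.

**Definition 3.2** (Gap). A scheme has *gap $g$ at $(\Phi,\ell)$* if it is $(\Phi,\ell)$-robust and $(\Phi,\ell-g)$-unforgeable. It is *recoverable with gap $g$* if it also has $(\Phi,\ell,g)$-robust recovery and $(\Phi,\ell-g)$-unforgeable recovery.

## 4 Preliminaries

**Authentication.** An *authentication scheme* assigns $\kappa$-bit tags to messages of any polynomial length, where $\kappa=\omega(\log\lambda)$. Honest tags verify. An adversary with tagging and verification oracles produces a valid tag on a new message only with negligible probability. In the public key version it also holds the verification key.

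A pseudorandom function (PRF) gives the secret key version for every $\kappa=\omega(\log\lambda)$. Digital signatures give the public key version. Both follow from one-way functions; see [Rom90] for signatures.

**Codes and constants.** Fix $\alpha\in(0,1)$. Choose $\beta\in(0,1/2)$ with $H_2(\beta)=\alpha/2$, and put $\gamma=\beta/4$. We use two standard facts, valid for all large $k$.

1. For some integer constant $D$, there is a code $C:\{0,1\}^{3k}\to\{0,1\}^{Dk}$ with polynomial-time encoding and polynomial-time list decoding at relative radius $1/2-\gamma$ [GS00].
2. For some constant $\rho>0$, there are polynomial-time maps $\mathsf{Syn}:\{0,1\}^{2Dk}\to\{0,1\}^k$ and $\mathsf{Fix}$ such that $\mathsf{Fix}(u',\mathsf{Syn}(u))=u$ whenever $u'$ is within relative distance $\rho$ of $u$. This is the syndrome sketch [DORS08] of a high-rate linear code, such as an expander code [SS96].

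Decrease $\rho$ so that $\rho\le\gamma/2$ and $1/\rho$ is an integer. Throughout, $k\ge\kappa$ is a multiple of $w$, and
$$b=Dk,\qquad f=2b,\qquad \eta=\frac1{4D}.$$
A *chunk* has $b$ bits and a *frame* has $f$ bits. Note that $\eta f=k/2$ and that $2^{-\Omega(k)}$ is negligible.

### 4.1 Steering a chunk

**Lemma 4.1.** *For $(w,\alpha)$-models there is an efficient algorithm $\mathsf{Steer}(\pi,c)$ whose output is always within distance $(1/2-2\gamma)b$ of the target $c\in\{0,1\}^b$. For every $\pi$ and uniform $c$, the output is within statistical distance $2^{-\Omega(b)}$ of $Q_b(\pi)$.*

*Proof.* We use the sampler of [CG24]. At step $i$, let $p=Q(\pi,v_1,\dots,v_{i-1})$ and $\mu=\min(p,1-p)$. Set $v_i=1$ with probability $p+(2c_i-1)\mu$. Output $v$ if it is close enough to $c$, and otherwise output $c$.

For uniform $c$, the string $v$ has distribution $Q_b(\pi)$. It remains to bound the probability of the second case. Call $v_i$ *rare* if it is the less likely bit under $Q$, taking 1 in a tie. The set of rare positions determines $v$. Hence the probability of at most $\beta b$ rare bits is at most $2^{H_2(\beta)b}2^{-\alpha b}=2^{-\alpha b/2}$.

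Given the past, $v_i=c_i$ with probability $1/2+\mu$, and $v_i$ is rare with probability $\mu$. So $\mathbf 1[v_i=c_i]-\mathbf 1[v_i\text{ rare}]$ has conditional mean $1/2$. By Azuma's inequality, these variables sum to at least $(1-\beta)b/2$ except with probability $e^{-\beta^2b/8}$. Outside the two bad events, $v$ and $c$ agree in at least $(1+\beta)b/2=(1/2+2\gamma)b$ places. ∎

### 4.2 Beacons

A beacon is the block steganography of [LSS26] with two changes: other text may be interleaved with the block, and the decoder may output a list. It need not have constant rate.

**Definition 4.2** (Beacon). A beacon with block size $n=sb$ has keys $(\mathsf{ek},\mathsf{dk})$. Using $\mathsf{ek}$, one opens a *session* with a $2\kappa$-bit message. The session answers $s$ successive contexts with one chunk each. The decoder $\mathsf{Dec}(\mathsf{dk},\cdot)$ maps $n$-bit strings to lists of messages. All algorithms are efficient. We require two properties against adversaries who choose messages and contexts adaptively.

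- *Undetectability.* Without the keys, sessions are indistinguishable from an oracle answering each context $\pi$ with a sample of $Q_b(\pi)$.
- *$d$-robustness.* Given $\mathsf{dk}$ (public key) or a decoding oracle (secret key), it is infeasible to find a string within distance $d$ of the concatenated chunks of a completed session whose decoded list omits that session's message.

## 5 Sliding Parity Checks

Let $M=\mathrm{poly}(\lambda)$, and choose independent uniform matrices $A_0,\dots,A_{M-1}\in\mathbb F_2^{k\times Mf}$. For a sequence of frames $e=(e_i)_{i\in\mathbb Z}$, define
$$W_j=[j-M+1,\,j],\qquad \mathsf{Par}_j(e)=A_{j\bmod M}\,(e_i)_{i\in W_j}.$$
The next proposition says that the checks in an interval fill in all its erasures, except near its ends. It assumes nothing about frames outside the interval.

**Proposition 5.1** (Erasure recovery). *Except with negligible probability over the matrices, the following holds for every interval $[j_0,j_1]$ of at least $3M$ integers and every $\theta\in[0,\eta M/4]$.*

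*Let $E\subseteq[j_0,j_1]$ contain at most $\eta r/10+\theta$ of any $r$ consecutive integers, for all $r$. Suppose $e_j=0$ and $\mathsf{Par}_j(e)=0$ for all $j\in[j_0,j_1]\setminus E$. Then $e_i=0$ for all $i\in[j_0,j_1]$ other than the first and last $\lfloor3\theta/\eta\rfloor$.*

*Proof.* Call $j$ *active* if $e$ is nonzero somewhere in $W_j$. By Lemma 5.2 below, we may assume the following for every $e$.

> $(*)$ Let $J$ be a nonempty set of active indices, contained in an interval of $M$ integers, with $\mathsf{Par}_j(e)=0$ for all $j\in J$. Then $\bigcup_{j\in J}W_j$ contains more than $\eta|J|$ nonzero frames of $e$.

**The middle.** Let $T=[j_0+M-1,\,j_1-M+1]$, which has more than $M$ elements. Suppose $e_i\ne0$ for some $i\in T$. Every index in $J=[i,i+M-1]\setminus E$ is active. The corresponding windows lie in $[i-M+1,i+M-1]\subseteq[j_0,j_1]$. This interval contains at most $\eta M/5+\theta<\eta M/2$ elements of $E$, and hence fewer than $\eta M/2$ nonzero frames. Since $|J|\ge M/2$, this contradicts $(*)$. So $e$ vanishes on $T$.

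**The right end.** Suppose $e$ has a nonzero frame in $[j_0,j_1]$ to the right of $T$. Let $i$ be the first such index, and put $r=j_1-i+1<M$. Every index in $J=[i,j_1]\setminus E$ is active. Their windows do not reach to the left of $T$, so all nonzero frames in them lie in $E\cap[i,j_1]$.

Put $x=\eta r/10+\theta$. There are at most $x$ such frames, and $|J|\ge r-x$. Therefore $x>\eta(r-x)$. This follows from $(*)$ if $J$ is nonempty, and from $x\ge r$ otherwise. Thus $2x>\eta r$, which gives $r<3\theta/\eta$.

**The left end.** Suppose $e$ has a nonzero frame in $[j_0,j_1]$ to the left of $T$. Let $i$ be the last such index, and put $r=i-j_0+1<M$. Take
$$J=[j_0+M-1,\ i+M-1]\setminus E.$$
For $j\in J$, the window $W_j$ contains $i$, starts no earlier than $j_0$, and ends in $T$. So every $j\in J$ is active, and all nonzero frames in these windows lie in $E\cap[j_0,i]$. With $x=\eta r/10+\theta$, there are again at most $x$ such frames, and $|J|\ge r-x$. As before, $r<3\theta/\eta$. ∎

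**Lemma 5.2.** *Except with negligible probability, $(*)$ holds for all $e$ and $J$.*

*Proof.* By periodicity, assume $J\subseteq[1,2M]$. Its windows then cover at most $3M$ positions. There are at most $(2M)^r$ choices of $J$ with $|J|=r$. The number of restrictions of $e$ to these windows with at most $\eta r$ nonzero frames is at most
$$(3M\cdot2^f)^{\lfloor\eta r\rfloor}\le(3M)^r\,2^{kr/2}.$$
Fix $J$ and such a restriction, with every $j\in J$ active. The $r$ checks apply independent uniform matrices to nonzero vectors, so they all vanish with probability $2^{-kr}$. The union bound gives $\sum_{r=1}^M(6M^22^{-k/2})^r$, which is negligible. ∎

## 6 Watermarking with a Small Gap

### 6.1 The construction

**Theorem 6.1** (Main theorem). *Let $Q$ be a $(w,\alpha)$-model. Suppose we have a PRF, an authentication scheme with $\kappa$-bit tags, and a $d$-robust beacon for $Q$ with block size $n$. Let $\ell\ge24n$, and put*
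$$\delta^*=\min\Big\{\frac{\eta\rho}{48},\ \frac{d+1}{8n}\Big\}.$$
*The scheme below is undetectable. For every $\delta\in[0,\delta^*]$ and integer $t\in[0,\delta^*\ell]$, it is recoverable at $(\Phi_{\delta,t},\ell)$ with gap*
$$g=3f+\frac{12t}{\eta\rho}=O_\alpha(k+t).$$
*The algorithms $\mathsf{Gen}$ and $\mathsf{Wat}$ do not depend on $\delta$ or $t$. If the beacon and the authentication scheme are public key, so are all the guarantees.*

The hypotheses imply $\ell\ge12f$ and $g\le\ell/2$. Set $M=\lfloor\ell/(4f)\rfloor$, so that $M\ge3$ and $\ell\le6Mf$.

**Algorithm $\mathsf{Gen}$.** Sample beacon keys, authentication keys, the matrices of Section 5, and a key $K$ for a PRF $F$ with $b$-bit outputs. The secret key contains all of these. The verification key contains $\mathsf{dk}$, the key for verifying tags, the matrices, and $K$.

**Algorithm $\mathsf{Wat}$.** Draw a nonce $\nu\in\{0,1\}^\kappa$. Put $m_0=0^{3k}$, and $y_i=0$ for $i\le0$. Below, $\pi$ denotes the prompt followed by everything generated so far. Repeat the following for $j=1,2,\dots$, stopping as soon as the response ends, even within a frame.

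1. Output $v_j\gets\mathsf{Steer}\big(\pi,\ C(m_{j-1})\oplus F_K(\nu,j-1)\big)$.
2. If $j=hs+1$ for an integer $h$, open a beacon session with message $(\nu,h)$.
3. Output the current session's next chunk $a_j$ on context $\pi$. Frame $j$ is $y_j=(v_j,a_j)$.
4. Compute $p_j=\mathsf{Par}_j(y)$ and a tag $\sigma_j$ on $(\nu,j,y_j,p_j)$. Put $m_j=(\mathsf{Syn}(y_j),p_j,\sigma_j)$, padded to $3k$ bits.

**Algorithm $\mathsf{Rec}$**, on input $\zeta$.

1. For each offset $o$, concatenate the $s$ chunks of $\zeta$ starting at $o,o+f,\dots,o+(s-1)f$, if they fit, and apply $\mathsf{Dec}$. For each decoded $(\nu,h)$, declare every $(\nu,j)$ with $j\ge1$ and $|j-hs|\le|\zeta|$ a *candidate*.
2. For each candidate $(\nu,j)$ and each substring $(u,v)\preceq\zeta$ with $|u|=f$ and $|v|=b$, list-decode $v\oplus F_K(\nu,j)$. For each resulting $(z,p,\sigma)$, compute $u'=\mathsf{Fix}(u,z)$. *Record* $(\nu,j,u',p)$ if $\sigma$ is a valid tag on it.
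3. For each nonce, form a linear system in unknown frames $Y_i$, with $Y_i=0$ for $i\le0$. Each record contributes $Y_j=u'$ and $\mathsf{Par}_j(Y)=p$. If the system is consistent, find the frames with $i\ge1$ that have the same value in every solution. Join consecutive such frames into maximal *segments*.
4. Output every substring $\xi$ of a segment such that $|\xi|\ge\ell-g$ and $\xi\approx_{\delta,t}\zeta^*$ for some $\zeta^*\preceq\zeta$.

**Algorithm $\mathsf{Ver}$.** Accept if the output of $\mathsf{Rec}$ is nonempty.

Only polynomially many unknowns occur in Step 3, so all algorithms run in polynomial time.

*Proof of Theorem 6.1.*

**Undetectability.** First replace the beacon's chunks by model samples, using its undetectability. Then replace $F_K$ by a random function. Nonces are distinct except with negligible probability. In that case every call to $\mathsf{Steer}$ has a fresh uniform target, and Lemma 4.1 lets us replace these calls, one at a time, by model samples.

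For the remaining properties, we may assume that the following events hold.

- (a) Different responses have different nonces.
- (b) Every recorded tuple was tagged by $\mathsf{Wat}$.
- (c) Whenever $\mathsf{Rec}$ decodes a string within distance $d$ of a completed session, the list contains that session's message.
- (d) The matrices satisfy Proposition 5.1.

Events (a) and (d) fail with negligible probability. For (b) and (c), a reduction samples all keys except those of the primitive concerned and simulates the experiment with that primitive's oracles. It then outputs the input to a random one of the polynomially many verification or decoding calls. So these events also fail with negligible probability.

**Unforgeability.** By (a) and (b), all records with nonce $\nu$ come from one response $y$, whose frames satisfy the linear system. Every frame occurring in the system was output in full, since a frame is tagged only after it has been output. Each segment is therefore a substring of $y$.

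Step 4 now gives $(\Phi_{\delta,t},\ell-g)$-unforgeable recovery. Restricting $\xi$ and $\zeta^*$ to their first $\ell-g$ bits gives $(\Phi_{\delta,t},\ell-g)$-unforgeability.

**Robustness.** Suppose $\zeta^*\preceq\zeta$ and $\zeta^*\approx_{\delta,t}y^*$, where $y^*$ is a substring of length at least $\ell$ of a response $y$ with nonce $\nu$.

A session spans $2n$ bits of $y$. The first $\ell$ bits of $y^*$ thus contain at least $\ell/(2n)-2\ge\ell/(3n)$ complete sessions. They suffer at most
$$\delta\ell+t\le2\delta^*\ell\le\frac{(d+1)\ell}{4n}$$
substitutions, so some session suffers at most $d$. By (c), $(\nu,j)$ is a candidate for every frame $j$ inside $y^*$.

Let the complete frames inside $y^*$ be $j_0,\dots,j_1+1$. The interval $[j_0,j_1]$ has at least $\ell/f-3\ge3M$ elements. Call a frame *damaged* if it suffers more than $\rho f$ substitutions. Let $E$ consist of those $j\in[j_0,j_1]$ for which frame $j$ or frame $j+1$ is damaged.

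Take $j\in[j_0,j_1]\setminus E$. The received copy of $v_{j+1}$ has at most $\rho f\le\gamma b$ errors. By Lemma 4.1 it is within distance $(1/2-\gamma)b$ of $C(m_j)\oplus F_K(\nu,j)$, so list decoding finds $m_j$. Since frame $j$ is undamaged, $\mathsf{Fix}$ returns $y_j$. Hence $(\nu,j,y_j,p_j)$ is recorded.

Any $r$ consecutive indices in $[j_0,j_1]$ involve $r+1\le2r$ frames, which suffer at most $2\delta rf+t$ substitutions. A damaged frame puts at most two indices in $E$. So the number of these $r$ indices in $E$ is at most
$$\frac{2(2\delta rf+t)}{\rho f}\le\frac{\eta r}{10}+\theta,\qquad\text{where }\ \theta=\frac{2t}{\rho f}\le\frac{\eta\ell}{24f}\le\frac{\eta M}{4}.$$

Apply Proposition 5.1 to the difference of any two solutions of the linear system. It shows that all frames in $[j_0,j_1]$ are determined, except at most $3\theta/\eta$ at each end. Fewer than $3f$ bits of $y^*$ lie outside frames $j_0,\dots,j_1$. One segment therefore covers all of $y^*$ except at most
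$$3f+\frac{6\theta f}{\eta}=g$$
bits. It contains a substring of $y^*$ of length $|\zeta^*|-g$. This substring is close to the corresponding part of $\zeta^*$, so Step 4 outputs it. This proves robust recovery and robustness. ∎

### 6.2 Instantiating the beacon

**Lemma 6.2** (Beacon from a PRF). *If PRFs exist, then $(w,\alpha)$-models have a public key $0$-robust beacon with $n=2b$.*

*Proof.* Both keys are a key for a PRF $G$ with $b$-bit outputs. A session with padded message $m$ outputs $u\gets Q_b(\pi_1)$ and then $v\gets\mathsf{Steer}(\pi_2,C(m)\oplus G(u))$. The decoder list-decodes $v\oplus G(u)$, which always finds $m$ by Lemma 4.1.

For undetectability, replace $G$ by a random function. Each $u$ has min-entropy at least $\alpha b$ given the past, so the first chunks are distinct except with negligible probability. The targets are then fresh and uniform, and Lemma 4.1 applies. ∎

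For a constant error rate we use a PRC over $\mathbb F_q$, where $q$ is a constant power of two. This is a keyed encoding of $2\kappa$-bit messages into $\mathbb F_q^N$ whose encoding oracle is indistinguishable from a source of uniform words. Call it *$\delta_0$-robust* if it is infeasible to find a word within $\delta_0N$ symbols of an issued codeword whose decoded list omits that codeword's message. The adversary has an encoding oracle, and either a decoding oracle or the decoding key. By raising the code's security parameter, we may assume $N\ge\max(b,\lambda)$.

**Lemma 6.3** (Beacon from a PRC). *Suppose a $\delta_0$-robust PRC over $\mathbb F_q$ exists for a constant $\delta_0>(1-1/q)(1-\alpha)$. There is a constant $B$ such that, if $B$ divides $k$, then $(w,\alpha)$-models have an $\Omega(n)$-robust beacon in the same key setting. If $w=O(1)$, any constant $\delta_0>0$ suffices.*

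*Proof.* Choose a constant $\varepsilon\in(0,\alpha)$ such that
$$\delta_1:=(1-1/q)(1-\alpha)+3\varepsilon\le\delta_0-\varepsilon.$$
Put $\tau=\varepsilon^2/q$, and let $B\ge(2/\varepsilon)\log(2/\tau)$ be a multiple of $\log q$. Divide chunks into *pieces* of $B$ bits, viewed as vectors over $\mathbb F_q$. Add to both keys independent uniform nonzero linear functionals $\varphi_1,\dots,\varphi_N$ on pieces.

A session encodes its message as $c\in\mathbb F_q^N$ and lasts $s=\lceil NB/b\rceil$ chunks. To produce piece $i\le N$, it computes the model's distribution $P$ for that piece. It draws $z$, conditionally on $c_i$, from a maximal coupling of the uniform distribution with $\varphi_i(P)$. It then draws the piece from $P$ conditioned on having $\varphi_i$-value $z$.

Call $z\ne c_i$ an *error*. If an error would bring the total above $\delta_1N$, the session instead outputs any preimage of $c_i$. Pieces after the $N$th are sampled from the model. The decoder applies the $\varphi_i$ and runs the PRC decoder.

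**Robustness.** After $d=\lfloor\varepsilon N\rfloor$ substitutions, at most $\delta_1N+d\le\delta_0N$ symbols differ from $c$. Robustness of the PRC applies. Since $n\le(B+1)N$, we have $d=\Omega(n)$.

**Undetectability.** Replace the codewords by uniform words and disable the override. Each piece then has exactly the model's distribution, whatever the functionals are. It suffices to show that in this experiment a given session makes more than $\delta_1N$ errors with negligible probability. All other sessions can be simulated by plain sampling, so we may draw $\varphi_i$ when this session reaches piece $i$.

Call a value $u$ of a piece *heavy* if $P(u)\ge\tau$, and let $\mu$ be the mass of the heavy values. The remaining part of $P$ has $\ell_2$-norm at most $\sqrt\tau$. Nonzero linear functionals form a universal hash family. Applying the leftover hash lemma to the non-heavy part gives
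$$\Pr[\text{error}\mid\text{past}]=\mathbb E_{\varphi_i}\,\mathrm{TV}\big(\varphi_i(P),\text{uniform}\big)\le(1-1/q)\mu+\tfrac12\sqrt{q\tau}.$$
Thus $\mathbf1[\text{error}]-(1-1/q)\mathbf1[\text{heavy}]$ has conditional mean at most $\varepsilon/2$. By Azuma's inequality, its sum over the $N$ pieces is at most $\varepsilon N$ except with negligible probability.

Each piece has at most $1/\tau$ heavy values given its predecessors. So, in any context, at most $(2/\tau)^{b/B}2^{(\alpha-\varepsilon)b}$ chunks have a fraction $1-\alpha+\varepsilon$ or more of heavy pieces. Each chunk has probability at most $2^{-\alpha b}$, so their total probability is at most $2^{-\varepsilon b/2}$. Except with negligible probability, the session therefore has at most
$$(1-\alpha+\varepsilon)(N+b/B)\le(1-\alpha+2\varepsilon)N$$
heavy pieces, and hence at most $\delta_1N$ errors.

If $w=O(1)$, take $\delta_1=\varepsilon=\delta_0/2$, and let $B$ be a multiple of $w\log q$ with $2^{-\alpha B}<\tau$. No value is then heavy, and the same argument applies. ∎

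We obtain PRCs from two sources.

**Ideal PRCs.** Under subexponential hardness of exact LPN, binary ideal PRCs of constant rate exist for every error rate $\delta_0<1/4$ [AAC+25, Corollary 5]. Their oracles are indistinguishable from an encoder issuing uniform words and a decoder returning the message of an issued word within distance $\delta_0N$. Polynomially many uniform words are pairwise farther apart than $2\delta_0N$, except with negligible probability. So these codes are secret key $\delta_0$-robust, as observed in [LSS26].

**Permuted codes.** The permuted codes conjecture [CGG+25, Conjecture 3.1] concerns any linear code with dual distance $\lambda^{\Omega(1)}$. Fix a secret random permutation of the coordinates and of each coordinate's alphabet. Apply these to independent uniform codewords, and replace each symbol by a uniform one with any constant probability. The conjecture states that polynomially many such words are pseudorandom.

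**Corollary 6.4** (Concrete watermarks). *Assume one-way functions exist, and fix $\alpha\in(0,1)$. For all sufficiently large polynomials $\ell$, the conclusion of Theorem 6.1 holds with $g=O(t+w+\kappa)$ and with:*

1. *$\delta^*=\Omega(1/(w+\kappa))$, in either key setting;*
2. *$\delta^*=\Omega(1)$ in the secret key setting, given the ideal PRCs above, if $\alpha>1/2$ or $w=O(1)$;*
3. *$\delta^*=\Omega(1)$ in either key setting, under the permuted codes conjecture.*

*Proof.* Let $k$ be the least multiple of $wB$ that is at least $\kappa$, with $B=1$ in part 1. Then $k=O(w+\kappa)$. Part 1 follows from Lemma 6.2. Part 2 follows from Lemma 6.3 with $q=2$ and $\delta_0$ close to $1/4$.

For part 3, we apply the construction of [CGG+25] to algebraic-geometry codes. For a large enough constant $q$, an even power of two, the Garcia–Stichtenoth tower gives efficiently constructible codes of length $N$ on curves of genus at most $\alpha^2N/64$ [SAK+01]. With divisor degree $\lfloor\alpha^2N/16\rfloor$, their dimension and dual distance are $\Omega(N)$. They are efficiently list-decodable from agreement $3\alpha N/8$, which exceeds the threshold $\alpha N/4$ of [GS99].

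To encode, pad the message and encrypt it with a PRF into a pseudorandom ciphertext filling the code's message space. Encode this ciphertext, permute it, and add noise at rate $\alpha/16$. Omit the noise in the negligibly likely event that it touches more than $\alpha N/8$ symbols. The conjecture gives pseudorandomness.

After a further $\delta_0=1-\alpha/2$ fraction of errors, agreement at least $3\alpha N/8$ remains. Undoing the permutations, list decoding, and decrypting therefore always finds the message, even if the errors depend on the key. Since $\delta_0>1-\alpha$, Lemma 6.3 applies. ∎

## 7 Lower Bounds

In a *black-box* scheme, $\mathsf{Gen}$ and $\mathsf{Ver}$ have no access to $Q$, and $\mathsf{Wat}$ makes polynomially many oracle queries to it. All three may depend on the parameters $\alpha,w,\delta,t,\ell$.

**Theorem 7.1** (Gap lower bound). *Fix $\alpha\in(0,1)$ and put $R=\lceil2/(1-\alpha)\rceil$. Let $0\le\delta\le1/(32R)$, $w\ge R$, $\ell\ge10\max(t,w)$, and $\ell=\omega(\log\lambda)$. Suppose a black-box scheme is undetectable and has secret key gap $g$ at $(\Phi_{\delta,t},\ell)$ for every $(w,\alpha)$-model. Then for every constant $c$ and all large $\lambda$,*
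$$g\ge\frac{m}{16R},\qquad\text{where }\ m=\max\big\{t,\ \lfloor(1-\alpha)w\rfloor,\ \lceil c\log\lambda\rceil\big\}.$$

*Proof.* Let $T$ bound the number of queries $\mathsf{Wat}$ makes to produce $\ell$ bits on the empty prompt. Put $a=\lceil\log(T+1)\rceil+2=O(\log\lambda)$. Increasing $c$ strengthens the claim, so assume $m\ge12Ra$. Suppose $g<m/(16R)$ for infinitely many $\lambda$. We consider large such $\lambda$, for which $m\le\ell/10$.

**The model.** Define a set $S$ among the last $m$ of the $\ell$ positions. If $m=\lfloor(1-\alpha)w\rfloor$, it contains all of them. Otherwise it contains every $R$th one. In both cases $|S|\ge m/(2R)\ge6a$. By the Gilbert–Varshamov bound, there is a code $\Gamma:\{0,1\}^a\to\{0,1\}^S$ of distance at least $|S|/4\ge m/(8R)$.

For $H:\{0,1\}^{\ell-m}\to\{0,1\}^a$, define a model $Q_H$, counting positions from the start of the context. Outside $S$ it outputs uniform bits. On $S$ it outputs $\Gamma(H(p))$, where $p$ consists of the first $\ell-m$ bits.

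Any $w$ consecutive positions contain at most $(1-\alpha)w$ elements of $S$. In the second case this is because $w/R+1\le2w/R\le(1-\alpha)w$. So $Q_H$ is a $(w,\alpha)$-model.

**A predictor.** A *filler* is an assignment to those of the last $m$ positions that lie outside $S$. If $m=\lceil c\log\lambda\rceil$, let $Z$ contain all fillers. Otherwise let $Z$ contain only the zero filler; in this case either $m=t$ or fillers are empty. So $Z$ has polynomial size, and every filler is within distance $t$ of $Z$.

For $0\le i\le t$, $z\in Z$, and $u\in\{0,1\}^a$, the *probe* $(i,z,u)$ is an $\ell$-bit string. It begins with $p$ with its last $i$ bits flipped, and has $\Gamma(u)$ on $S$ and filler $z$. The algorithm $\mathsf{Pred}(\mathsf{vk},p)$ runs $\mathsf{Ver}$ on all of the polynomially many probes. It returns the $u$ of an accepted probe with the largest $i$, and fails if none is accepted.

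Let $y$ be the $\ell$-bit watermarked response of $Q_H$ to the empty prompt, and let $p$ be its first $\ell-m$ bits. We estimate $\Pr[\mathsf{Pred}(\mathsf{vk},p)=H(p)]$ in two ways.

**The predictor usually fails for some $H$.** Draw $H$ from an efficient $(T+1)$-wise independent family. Fix the keys and all other coins. Then $\mathsf{Pred}(\mathsf{vk},\cdot)$ is a fixed function, independent of $H$.

Each query to $Q_H$ needs at most one value of $H$. Including the final $p$, at most $T+1$ values are examined. Each new value is uniform, so it matches the predictor with probability at most $2^{-a}$. The success probability is thus at most $(T+1)2^{-a}\le1/4$. By averaging, fix an $H$ for which it is at most $1/4$ over the keys and coins.

**The predictor succeeds for that $H$.** Put $I=[g+1,\ \ell-2m-g]$. Then $|I|\ge0.7\ell$, and so $\delta|I|+t<|I|/4$. We claim that the following hold with probability $1-o(1)$.

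1. The restriction of $y$ to $S$ is $\Gamma(H(p))$.
2. For every shift $0<|\Delta|\le g$, we have $y[j]\ne y[j+\Delta]$ for at least $|I|/4$ indices $j\in I$.
3. Every probe within Hamming distance $t$ of $y$ is accepted, and every accepted probe contains an $(\ell-g)$-bit substring that is $\Phi_{\delta,t}$-close to $y$.

For a true sample of $Q_H$, item 1 always holds. Item 2 fails with probability at most $\ell e^{-|I|/8}=o(1)$, since for each $\Delta$ the bits $y[j]\oplus y[j+\Delta]$ are independent and uniform. Both items are efficiently checkable, so undetectability transfers them to $y$. Item 3 follows from robustness and unforgeability, applied to the adversary that makes one query and outputs a random probe.

Assume all three. Let $z\in Z$ be closest to the filler of $y$, at distance $e\le t$. The probe $(t-e,z,H(p))$ is at distance exactly $t$ from $y$, so it is accepted.

Now consider a probe with $i\ge t-e$ and $u\ne H(p)$. It differs from $y$ in at least $t+m/(8R)$ places, all among the last $2m$. Suppose it is accepted. Its close substring covers positions $[g+1,\ell-g]$ and is matched to $y$ at some shift $|\Delta|\le g$. The probe equals $y$ on $I$, so item 2 forces $\Delta=0$. But the interval $[\ell-2m+1,\ell-g]$ contains at least
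$$t+\frac m{8R}-g>t+\frac m{16R}\ge t+2\delta m$$
disagreements, contradicting closeness.

Hence $\mathsf{Pred}$ returns $H(p)$ with probability $1-o(1)$, contrary to the choice of $H$. ∎

Finally, consider the every-block-close predicate $\mathsf{EBC}[\mathsf{Ham}_\delta,n]$ of [LSS26]. It holds when $\zeta$ consists of whole $n$-bit blocks that match consecutive aligned blocks of $y$, each up to $\delta n$ substitutions.

**Corollary 7.2.** *Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$. Let $w\ge\lceil2/(1-\alpha)\rceil$, $n=\omega(\log\lambda)$, and $r\ge1$. No black-box scheme is undetectable with gap $0$ at $(\mathsf{EBC}[\mathsf{Ham}_\delta,n],rn)$ for all $(w,\alpha)$-models.*

*Proof.* Repeat the preceding proof with $\ell=rn$ and $m=t=\lfloor\delta n\rfloor$. Let $S$ contain every $R$th of the last $m$ positions, and let $Z$ contain only the zero filler. A probe differs from $y$ only in the last $2t\le n$ positions. It is therefore every-block-close to $y$ exactly when its distance from $y$ is at most $t$.

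With gap zero, these are exactly the accepted probes, except with negligible probability. So $\mathsf{Pred}$ returns $H(p)$ with probability $1-o(1)$, with no need for item 2. This gives the same contradiction. ∎
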